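# Limits of Coordination for Remote State Estimation with Symmetric Sensors: One Broadcast versus Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far a correlation device can improve on the Nash equilibrium (NE) when $N$ energy-limited sensors report to a remote estimator over one interference channel. The sensors may stay silent, and they share a received peak power and a duty cycle $p$. The arrival probability is strictly convex in the SINR and decays at an asymptotically geometric rate in the number of interferers. Once $Np(1-p)$ exceeds a constant of the channel, every correlated equilibrium (CE) built on a public signal, apart from the NE itself, delivers strictly fewer packets than the NE. For exactly geometric decay, we find the critical load in the limit $N\to\infty$ with $Np$ fixed. In contrast, for fixed $p$, sending a separate bit to each half of the network multiplies every arrival rate by a factor exponential in $N$. The largest exponent attainable by any device is a Kullback–Leibler divergence.

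## 1. Introduction

In a cyber-physical system, many battery-powered sensors often share one wireless link to a remote estimator. Each transmission interferes with the others, and each lost packet increases an estimation error. When the sensors choose their own powers, the result is a non-cooperative game, studied by Li et al. (2014).

Ding et al. (2017) added energy budgets to this game and proposed to coordinate the sensors through the correlated equilibrium of Aumann (1974). Their device publicly names one sensor in each slot. The named sensor transmits with probability $\alpha$ and the others with probability $\beta$, as in the slotted ALOHA policy of Altman et al. (2006). Their Theorem 4.6 states that the resulting CE is better than the NE for every sensor. It leaves open how large the gain can be and whether other devices do better.

General results on correlation do not answer these questions. Ashlagi et al. (2008) introduced the mediation value, the ratio of the best CE welfare to the best NE welfare, and showed that it can be unbounded. Rudov et al. (2026) proved that an NE with at least three randomizing players is generically improvable, and constructed improvements in symmetric binary-action games. Koessler et al. (2021) showed that correlation becomes useless in large games with a convex potential. Their additive limit does not control ratios of vanishing arrival rates, on which estimation stability depends. Comparisons of public and private signals, such as Nachbar and Xu (2020), concern information about an unknown state, which is absent here. Boufous et al. (2023) developed the general notion of constrained CE.

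Without budgets, a public signal only selects among Nash equilibria. With budgets it does more, because a sensor can move energy from one signal value to another. We find where this advantage ends and what lies beyond it. Under Assumption 2.1 below (symmetric sensors and a geometric tail), which admits the error function simulated by Ding et al., our contributions are the following.

- When $Np(1-p)$ is large, the NE is the unique best equilibrium over **all** public signals, in total arrival rate. In particular, the comparison in Theorem 4.6 of Ding et al. is reversed, and no other public signal restores it.
- For exactly geometric channels and $N\to\infty$ with $Np$ fixed, public signals keep a gain if and only if $Np$ is below an explicit critical load.
- For fixed $p$, two one-bit broadcasts give an exponential gain. We determine the optimal exponent over all devices, and from it the number of weakly unstable processes that can be tracked.

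Section 2 describes the system and Section 3 the game. Section 4 contains the theorems, Section 5 gives examples, and Section 6 concludes.

*Notations*: $\mathrm{Bin}(n,r)$ is a binomial random variable, and $z_+=\max(z,0)$. Logarithms are natural. The binary divergence is $D(z\|p)=z\log\frac zp+(1-z)\log\frac{1-z}{1-p}$.

## 2. Problem Setup

### 2.1 Local Kalman Filter

Sensor $i\in\{1,\dots,N\}$ observes
$$x_i(k+1)=A_ix_i(k)+w_i(k),\qquad y_i(k)=C_ix_i(k)+\tilde w_i(k).$$
The noises are independent, white and Gaussian, with covariances $Q_i>0$ and $R_i>0$. The pair $(A_i,C_i)$ is detectable and $C_i\ne0$. Each sensor runs a steady-state Kalman filter with error covariance $\overline P_i$. Write $\mathcal L_i(P)=A_iPA_i'+Q_i$.

### 2.2 Communication Model

If the powers are $a_1,\dots,a_N$, the estimate of sensor $i$ arrives with probability $g(\gamma_i)$, where
$$\gamma_i=\frac{Lh_ia_i}{\sum_{j\ne i}h_ja_j+\sigma^2}$$
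is its signal-to-interference-and-noise ratio (SINR). In the notation of Ding et al., $g=1-f$.

**Assumption 2.1.** The function $g$ and the positive numbers $L,q,\sigma^2$ do not vary with $N$, and the following hold.

1. Sensor $i$ has finitely many power levels, the least being $0$ and the greatest $e_i$, with $h_ie_i=q$. Its expected power may not exceed $pe_i$, where $0<p<1$.
2. On $[0,Lq/\sigma^2]$, $g$ is strictly increasing and strictly convex, and $g(0)=0$.
3. The arrival probability against $n$ interferers, $\varphi(n)=g\big(Lq/(nq+\sigma^2)\big)$, satisfies $\varphi(n+1)/\varphi(n)\to\theta\in(0,1)$.

Ding et al. also assume convexity of $g$ and, in their Theorem 4.6, a common duty cycle. The sequence $\varphi$ is positive, strictly decreasing and strictly convex. We put
$$c=1-\theta,\qquad \Lambda=\log(1/\theta),\qquad t(r)=1-cr.$$
By item 3,
$$\varphi(n)=\theta^ne^{o(N)}\quad\text{uniformly for }0\le n\le N. \tag{1}$$

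### 2.3 Remote State Estimation

If the last packet of sensor $i$ arrived $\tau$ slots ago, the remote error covariance is $P_i(k)=\mathcal L_i^\tau(\overline P_i)$. With independent arrivals of rate $\pi_i>0$,
$$\lim_{k\to\infty}\mathrm{Tr}\,\mathbb E[P_i(k)]=\sum_{\tau\ge0}\pi_i(1-\pi_i)^\tau\,\mathrm{Tr}\,\mathcal L_i^\tau(\overline P_i). \tag{2}$$
Suppose that $A_i$ has spectral radius $\bar a>1$. For $\tau\ge1$, the trace in the sum lies between $\lambda_{\min}(Q_i)\bar a^{2\tau-2}$ and $(\bar a+o(1))^{2\tau}$. This gives the familiar criterion (see Schenato, 2008) that (2) is finite exactly when $\pi_i>1-\bar a^{-2}$.

### 2.4 Problem of Interest

We seek the highest arrival rates that selfish sensors can sustain, first when they all hear one signal and then when their signals may differ.

## 3. Multi-sensor Transmission Game

### 3.1 Game theoretic framework

*Players:* The players are the $N$ sensors.

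*Actions:* A *device* is a random vector $(X_1,\dots,X_N)$ with finitely many values. Sensor $i$ sees $X_i$ and then draws its power using its own randomness. Its strategy is *feasible* if $\mathbb E[a_i]\le pe_i$, where the expectation includes the signal. Signal values of probability zero are discarded.

*Utility:* Given the previous covariance, the utility $-\mathrm{Tr}\,\mathbb E[P_i(k)]$ is a strictly increasing affine function of $\pi_i=\mathbb E[g(\gamma_i)]$. Each sensor therefore maximizes $\pi_i$. The same equilibrium is played in every slot with fresh signals, so (2) applies.

### 3.2 Equilibrium and Coordination

**Definition 3.1.** A device together with feasible strategies is a *CE* if no sensor can raise its arrival rate by switching to another feasible strategy. The CE is *public* if $X_1=\dots=X_N$.

This is the deviation test that Ding et al. apply to their policy.

**Lemma 3.2.** A profile is a CE if and only if each sensor uses only the powers $0$ and $e_i$ and the following holds. Let $r_i(\xi)$ be the probability that sensor $i$ transmits on signal $\xi$. Let $K_{-i}$ be the number of other transmitters, and call $v_i(\xi)=\mathbb E[\varphi(K_{-i})\mid X_i=\xi]$ the *value* of the signal. Then $\mathbb E[r_i]=p$, and there is a threshold $\lambda_i>0$ with
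$$r_i(\xi)>0\ \Rightarrow\ v_i(\xi)\ge\lambda_i,\qquad r_i(\xi)<1\ \Rightarrow\ v_i(\xi)\le\lambda_i. \tag{3}$$

**Proof.** Replace an intermediate power $a$ by $e_i$ with probability $a/e_i$ and by $0$ otherwise. This preserves energy and, by strict convexity, raises $\pi_i$. So only on–off strategies matter, and sensor $i$ maximizes $\mathbb E[r_iv_i]$ subject to $\mathbb E[r_i]\le p$.

The budget binds because $v_i>0$. If $r_i(\xi)>0$, $r_i(\xi')<1$ and $v_i(\xi)<v_i(\xi')$, then moving energy from $\xi$ to $\xi'$ is profitable. Hence (3) holds with $\lambda_i=\min\{v_i(\xi):r_i(\xi)>0\}$. Conversely, (3) gives $\mathbb E[(\tilde r_i-r_i)v_i]\le\lambda_i\mathbb E[\tilde r_i-r_i]\le0$ for every feasible $\tilde r_i$. ∎

A constant signal gives the NE of Ding et al., in which $r_i\equiv p$ and every sensor has rate
$$\pi^{NE}=p\,\mathbb E\,\varphi(\mathrm{Bin}(N-1,p)).$$
Write $\bar\pi=N^{-1}\sum_i\pi_i$. Let $\pi^{pub}$ and $\pi^{CE}$ be the suprema of $\bar\pi$ over public CEs and over all CEs. Neither devices nor strategies are required to be symmetric.

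## 4. Main Results

### 4.1 With a Public Signal

If $Np\le1$, a public signal can give each sensor its own slots and remove all interference. At heavy load, any use of a public signal is harmful.

**Theorem 4.1.** Under Assumption 2.1, there is a constant $\nu_0$, depending only on $\varphi$, with the following property. If $Np(1-p)\ge\nu_0$, every public CE has $\bar\pi<\pi^{NE}$, unless $r_i\equiv p$ for all $i$.

**Proof.** Let $\nu=Np(1-p)$, and take a public CE with $\bar\pi\ge\pi^{NE}$. For each signal value define
$$\mu=\sum_jr_j,\qquad V=\sum_j(r_j-\mu/N)^2,\qquad \Psi=\frac1N\sum_jv_j.$$
Primes denote the same quantities at a second signal value. Let $H(z)=\log\mathbb E\,\varphi(\mathrm{Bin}(N-1,z/N))$ and $\Phi=e^{H(Np)}$, so that $\pi^{NE}=p\Phi$.

We use the constant $\delta$ and properties (a)–(c) of the Appendix. The constants $\kappa_1,\kappa_2,\kappa_3\ge1$ depend only on $\delta$, and $\nu$ is taken large in terms of $\delta$.

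*Step 1: all values are comparable.* Let $F$ be the conditional mean of $\varphi(K)$, where $K$ counts all transmitters. Then $\delta v_j\le F\le v_j$ for all $j$. If $r_j\ge r_j'$ for all $j$, then $F\le F'$. Otherwise $r_j<r'_j$ for some $j$, and (3) gives
$$F\le v_j\le\lambda_j\le v_j'\le F'/\delta.$$
In both cases, $v_i\le\delta^{-2}v_l'$ for all sensors $i,l$.

Since $\bar\pi\ge p\Phi$, some value is at least $\Phi$. Since $\mathbb E\mu=Np$, some signal has $\mu\ge Np$, and there $\Psi\le\Phi$ by (a) and (b). Thus, at all signals,
$$\delta^2\Phi\le\Psi\le\delta^{-2}\Phi,\qquad \Psi\le\delta^{-2}\Psi'. \tag{4}$$
By (b), $H(\mu)-H(Np)$ lies between $2\log\delta$ and $-2\log\delta+V/\delta^2$. Property (a) then gives
$$Np-\kappa_1(1+V)\le\mu\le Np+\kappa_1. \tag{5}$$

*Step 2: the mean value is almost independent of the signal.* Put $u=\log\Psi$. We claim that
$$|u-u'|\le\varepsilon(V+V'),\qquad \varepsilon=\kappa_2/\nu. \tag{6}$$
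If $V+V'\ge\nu/(4\kappa_1)$, this follows from (4). Otherwise, for $\nu\ge4\kappa_1$, (5) gives $\mu'\ge Np/2$ and $N-\mu\ge N(1-p)/2$. Set
$$\omega_j=(1-r_j)r_j',\qquad \omega_0=(1-\mu/N)\,\mu'/N.$$
Then
$$\sum_{j=1}^N\omega_j=N\omega_0-\sum_j\Big(r_j-\frac\mu N\Big)\Big(r'_j-\frac{\mu'}N\Big)\ge\frac\nu4-\frac{V+V'}2\ge\frac\nu8.$$
By (3), $\omega_j>0$ implies $v_j\le v_j'$. The numbers $\Delta_j=(v_j'-\Psi')-(v_j-\Psi)$ sum to zero. Therefore
$$(\Psi-\Psi')\sum_j\omega_j\le\sum_j\omega_j\Delta_j=\sum_j(\omega_j-\omega_0)\Delta_j.$$
Now $|\omega_j-\omega_0|\le|r_j-\mu/N|+|r_j'-\mu'/N|$. By Cauchy–Schwarz, (c) and (4), the last sum is at most $\delta^{-4}\Phi(\sqrt V+\sqrt{V'})^2$. Hence
$$\Psi-\Psi'\le16\delta^{-4}\Phi\,(V+V')/\nu.$$
Exchanging the two signals and using $\Psi,\Psi'\ge\delta^2\Phi$ proves (6).

With $\bar u=\mathbb Eu$ and $\bar V=\mathbb EV$, averaging (6) over the second signal yields
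$$|u-\bar u|\le\varepsilon(V+\bar V). \tag{7}$$

*Step 3: unequal probabilities lower the mean value.* Extend $H$ continuously to $\mathbb R$, with slope $-1$ outside $[0,N]$. The slope bounds in (a) remain valid. Define $z$ by $H(z)=\bar u-\varepsilon\bar V$. When $\varepsilon\le\delta/8$, (b) and (7) give
$$H(\mu)\ge u+\delta V/4\ge H(z)+\delta V/8.$$
By (a), $\mu\le z-\delta^2V/8$ at every signal. Taking expectations gives $z\ge Np+\delta^2\bar V/8$. Applying (a) again,
$$\bar u\le\log\Phi-(\delta^3/16-\varepsilon)\bar V. \tag{8}$$

*Step 4: better timing cannot recover this loss.* By Cauchy–Schwarz and (c),
$$\sum_jr_jv_j=\mu\Psi+\sum_j(r_j-\mu/N)(v_j-\Psi)\le\mu\Psi+\delta^{-2}\Psi V.$$
By (4), $\Psi\le\delta^{-2}e^{\bar u}$. The mean value theorem and (7) then give $\Psi\le e^{\bar u}\big(1+\delta^{-2}\varepsilon(V+\bar V)\big)$. Also $\mu\le2Np$ by (5). Taking expectations,
$$N\bar\pi\le e^{\bar u}\big(Np+4Np\,\delta^{-2}\varepsilon\bar V+\delta^{-4}\bar V\big)\le Np\,e^{\bar u}(1+\kappa_3\bar V/\nu).$$
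Together with (8), this shows that
$$\bar\pi\le\pi^{NE}\exp\Big[-\Big(\frac{\delta^3}{16}-\frac{\kappa_2+\kappa_3}\nu\Big)\bar V\Big].$$
For large $\nu$, the hypothesis $\bar\pi\ge\pi^{NE}$ forces $\bar V=0$. Then $r_j=\mu/N$ and $u=H(\mu)$ at every signal. By (6), $u$ is constant, so $\mu\equiv Np$ and $r_j\equiv p$. ∎

The constant given by this proof is large. For an exactly geometric channel and many sensors, the transition can be located precisely.

**Theorem 4.2.** Let Assumption 2.1 hold with $\varphi(n)=\varphi(0)\theta^n$, and put
$$G^\star=\frac{1/\theta-1}{\log(1/\theta)-1+\theta}.$$
Fix $G>0$, set $p=G/N$, and let $N\to\infty$.

1. If $G\ge G^\star$, then $\pi^{pub}/\pi^{NE}=1+O(1/N)$.
2. If $G<G^\star$, then $\liminf\pi^{pub}/\pi^{NE}>1$.

**Proof.** Scaling all values does not affect (3), so let $\varphi(0)=1$. Then $N\pi^{NE}=Ge^{-cG}+O(1/N)$.

*Part 1.* Put $\chi(s)=s-1+e^{-s}$ and $B=cG^\star$. Consider the ratio $(e^s-2+e^{-s})/\chi(s)$. Its numerator and denominator vanish at $0$ together with their first derivatives, and their second derivatives have ratio $1+e^{2s}$. By the monotone form of l'Hôpital's rule, the ratio increases from $2$. It equals $B$ at $s=\Lambda$. Thus $cG\ge B\ge2$, and
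$$s^2\le e^s-2+e^{-s}\le B\chi(s)\qquad(0\le s\le\Lambda).$$
It follows that
$$(1-e^{-s})(e^{s-\zeta}-1)+\zeta s\le B\chi(s)\qquad(0\le\zeta\le s\le\Lambda), \tag{9}$$
because the left side is convex in $\zeta$ and the inequality holds at $\zeta=0$ and $\zeta=s$.

Take any public CE. At each signal, put
$$s_j=-\log t(r_j)\in[0,\Lambda],\qquad S=\sum_js_j,\qquad m=\sum_j(1-e^{-s_j}).$$
Then $v_j=e^{s_j-S}$, $S-m=\sum_j\chi(s_j)$ and $\mathbb Em=cG$.

Let sensor $j^\star$ have the least threshold, $e^{-\ell}$, and put $\zeta=S-\ell$. By (3), $s_j>0$ implies $s_j\ge\zeta$. If $\zeta<0$, then $v_{j^\star}>e^{-\ell}$, so $r_{j^\star}=1$. Hence $\Pr(\zeta<0)\le p$.

We next show that $\ell\ge cG$. Choose a signal with $m\ge cG\ge2$. If $\zeta\le0$ there, then $\ell\ge S\ge m$. If $\zeta>0$, use $\chi(s)\ge s(1-e^{-s})/2$, which follows from the concavity of $\chi'$. It gives
$$\ell-m=\sum_j\chi(s_j)-\zeta\ge\zeta m/2-\zeta\ge0.$$

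Let $T=\sum_jr_jv_j$. At a signal with $\zeta\ge0$, summing (9) over the sensors with $s_j>0$ gives
$$ce^\ell T-m+\zeta S\le B(S-m).$$
Since $S\ge\ell\ge B$, we obtain $ce^\ell T\le m+B(\ell-m)$. At a signal with $\zeta<0$, the quantity $m+B(\ell-m)$ is nonnegative and $T\le\max_nn\theta^{n-1}\le1/c$. Taking expectations and using $B\le cG\le\ell$,
$$N\bar\pi\le Ge^{-\ell}(1+\ell-cG)+p/c\le Ge^{-cG}+p/c.$$
As $\pi^{pub}\ge\pi^{NE}$, Part 1 follows.

*Part 2.* Fix $0<w<\min(1,G)$. With probability $1-w$ the signal names nobody, and each sensor transmits with probability $z/N$. Its value is then $\lambda=t(z/N)^{N-1}$.

With probability $w$ the signal names a uniformly chosen sensor. That sensor transmits, and each of the others does so with probability $z_1/N$. We take $z_1=0$ if $\lambda\ge\theta$, and otherwise define $z_1$ by $\theta\,t(z_1/N)^{N-2}=\lambda$. The named sensor has value $t(z_1/N)^{N-1}\ge\lambda$. Thus (3) holds with the common threshold $\lambda$.

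As a function of $z\in[0,G/(1-w)]$, $z_1$ is continuous and converges uniformly to $(z-\Lambda/c)_+$. For large $N$, all these probabilities therefore lie in $[0,1]$, and the budget equation
$$(1-w)z+w\big(1+(1-1/N)z_1\big)=G$$
has a solution in that interval. This gives a public CE. Its total rate tends to
$$T(w)=(G-w)e^{-cz}+w\min(1,e^{-cz}/\theta),$$
where $z$ now solves $(1-w)z+w\big(1+(z-\Lambda/c)_+\big)=G$. Since $T(0)=Ge^{-cG}$, it suffices to show that $T'(0)>0$.

If $G\ge\Lambda/c$, then $z=G+w(\Lambda/c-1)$, and
$$T'(0)=e^{-cG}\big(1/\theta-1-G(\Lambda-c)\big).$$
This is positive because $G<G^\star$.

If $G<\Lambda/c$, then $z=(G-w)/(1-w)$ for small $w$. With $x=cG$,
$$T'(0)=1-e^{-x}\big(1+x(G-1)\big).$$
Here $c>1-e^{-x}\ge x/(1+x)$, so $G-1<x$. Since $1+x^2<e^x$ for $x>0$, the derivative is again positive. ∎

### 4.2 With Separate Signals

Every equilibrium spends the whole energy budget, so a device cannot reduce the mean number of transmitters. It can only concentrate the surplus in a few crowded slots, and the sensors must not be able to recognize those slots.

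The next policy adds this feature to the $(\alpha,\beta)$ policy. Occasionally sending everyone the same recommendation goes back to Aumann's example, and it is used for the El Farol game by Díaz et al. (2009) and Mitsche et al. (2013).

**Definition 4.3.** Split the sensors into $M$ equal groups. Take $0\le\beta<p<\alpha\le1$ with $\alpha=1$ or $\beta=0$, and put $b=(p-\beta)/(\alpha-\beta)$. Take $\rho\in(0,b]$ with $\rho M$ an integer.

- With probability $w=(1-b)/(1-\rho)$, the device picks $\rho M$ groups uniformly. Otherwise it picks all groups.
- Each group is told only whether it was picked.
- Sensors in picked groups transmit with probability $\alpha$, and the others with probability $\beta$.

Each group is picked with probability $b$, so every budget is met exactly.

**Lemma 4.4.** Fix $p,\alpha,\beta$. Let $N\to\infty$ with $\rho\to\rho_\infty$, where
$$b\,t(\alpha)/t(p)<\rho_\infty<b.$$
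Then the policy is a CE for large $N$, and every sensor has
$$\pi_i\ge\big(t(\alpha)^{\rho_\infty}t(\beta)^{1-\rho_\infty}\big)^Ne^{-o(N)}.$$

**Proof.** Let $J$ be the sum of independent variables $\mathrm{Bin}(\rho N-1,\alpha)$ and $\mathrm{Bin}((1-\rho)N-1,\beta)$. Put $E_0=\mathbb E\varphi(J)$ and $E_1=\mathbb E\varphi(J+1)$. By (1),
$$E_0=e^{o(N)}\,\mathbb E\theta^J=e^{o(N)}\,t(\alpha)^{\rho N}t(\beta)^{(1-\rho)N}.$$
For fixed $n$, we have $\Pr(J\le n)\le(\theta/2)^{-n}\mathbb E(\theta/2)^J$, which is exponentially smaller than $E_0$. Bounded values of $J$ are therefore negligible in $E_0$ and $E_1$, and so $E_1/E_0\to\theta$.

The values of an unpicked and a picked sensor satisfy
$$v^-=(1-\alpha)E_0+\alpha E_1,\qquad v^+\ge\frac{w\rho}b\big((1-\beta)E_0+\beta E_1\big).$$
Hence
$$\liminf\frac{v^+}{v^-}\ge\frac{\rho_\infty}{1-\rho_\infty}\cdot\frac{(1-b)\,t(\beta)}{b\,t(\alpha)}>1.$$
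The last inequality uses the hypothesis and $t(p)=b\,t(\alpha)+(1-b)\,t(\beta)$.

For large $N$, (3) thus holds with $\lambda_i=v^-$ if $\alpha=1$, and with $\lambda_i=v^+$ if $\beta=0$. Finally, $\pi_i\ge b\alpha v^+$ gives the rate. ∎

Two groups already escape the conclusion of Theorem 4.1.

**Theorem 4.5.** Under Assumption 2.1, fix $p$ and put
$$D_2=-\tfrac12\log\Big(1-c^2\min\Big(p,\frac{1-p}\theta\Big)^2\Big)>0.$$
For every $D<D_2$ and all large even $N$, there is a CE in which each half of the network hears one bit and every sensor has $\pi_i\ge e^{DN}\pi^{NE}$.

**Proof.** Take $M=2$ and $\rho=1/2$. Move $(\alpha,\beta)$ from $(p,0)$ to $(1,0)$ and then to $(1,p)$, along straight segments. On this path, $b\,t(\alpha)/t(p)$ decreases continuously and strictly from $1$ to $0$.

At the point where it equals $1/2$, we have $b\,t(\alpha)=(1-b)\,t(\beta)=t(p)/2$. Consequently,
$$t(\alpha)t(\beta)=\frac{t(p)^2}{1-(2b-1)^2}.$$
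If $p\theta\le1-p$, this point has $\beta=0$ and $2b-1=cp$. Otherwise it has $\alpha=1$ and $2b-1=c(1-p)/\theta$. In both cases, $b>1/2$ and $\sqrt{t(\alpha)t(\beta)}=t(p)e^{D_2}$.

Lemma 4.4 applies at points slightly further along the path. By (1), $\pi^{NE}=t(p)^Ne^{o(N)}$, and the claim follows by continuity. ∎

The next theorem gives the limit for all devices.

**Theorem 4.6.** Under Assumption 2.1, fix $p$ and put $p_\theta=p\theta/t(p)$. Then
$$\lim_{N\to\infty}\frac1N\log\pi^{CE}=-p_\theta\Lambda,\qquad \lim_{N\to\infty}\frac1N\log\frac{\pi^{CE}}{\pi^{NE}}=D(p_\theta\|p)>0.$$
The exponent is approached by CEs that give all sensors the same rate.

**Proof.** For the lower bound, use Lemma 4.4 with $M=N$, $\alpha=1$ and $\beta=0$. Then $b=p$, and $\rho_\infty$ can be any number in $(p_\theta,p)$.

For the upper bound, take any CE. Let $K$ be the number of transmitters, and put $W(n)=n\varphi(n-1)$ with $W(0)=0$. Then $N\bar\pi=\mathbb EW(K)$. A sensor may ignore its signal and transmit with probability $p$, so $\pi_i\ge p\,\mathbb E\varphi(K_{-i})$. Summing over $i$ gives
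$$(1-p)\,\mathbb EW(K)\ge p\,\mathbb E[(N-K)\varphi(K)]. \tag{10}$$

Fix $0<z<p_\theta$. Then $\frac{(1-p)z}{p(1-z)}<\theta$, so this fraction is at most $\kappa\theta_1$ for some $\kappa\in(0,1)$ and $\theta_1\in(0,\theta)$. For large $N$,
$$(1-p)W(n)\le\kappa p(N-n)\varphi(n)\qquad(0\le n\le zN).$$
Indeed, this holds whenever $\varphi(n)\ge\theta_1\varphi(n-1)$. For the finitely many other $n$, the right side tends to infinity with $N$.

Splitting the expectation at $zN$ and applying (10),
$$\mathbb EW(K)\le\kappa\,\mathbb EW(K)+N\varphi(\lfloor zN\rfloor).$$
Thus $\pi^{CE}\le\varphi(\lfloor zN\rfloor)/(1-\kappa)$. Apply (1) and let $z\uparrow p_\theta$ to obtain the first limit. The second follows from $D(p_\theta\|p)=-p_\theta\Lambda-\log t(p)$. ∎

Although these rates vanish as $N$ grows, their exponents decide how many processes can be tracked.

**Corollary 4.7.** Under Assumption 2.1, fix $p$. Let every $A_i$ have spectral radius $\bar a>1$, and put $\pi_c=1-\bar a^{-2}$. Let $N^{NE}$, $N^{pub}$ and $N^{CE}$ be the largest $N$ for which an equilibrium of the given class keeps all the errors (2) finite. Then $N^{pub}=N^{NE}$ for all $\bar a$ close enough to $1$. Moreover, as $\bar a\downarrow1$,
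$$N^{NE}\sim\frac{\log(1/\pi_c)}{-\log t(p)},\qquad N^{CE}\sim\frac{\log(1/\pi_c)}{p_\theta\Lambda}.$$

**Proof.** All errors are finite exactly when $\min_i\pi_i>\pi_c$. The asymptotics follow from $\pi^{NE}=t(p)^Ne^{o(N)}$ and Theorem 4.6. Once $N^{NE}p(1-p)\ge\nu_0$, Theorem 4.1 applies to every $N>N^{NE}$. It gives $\min_i\pi_i\le\bar\pi\le\pi^{NE}\le\pi_c$ in every public CE. ∎

**Remark.** At $p=1/(1+\theta)$ we have $D_2=D(p_\theta\|p)$, so two bits suffice to approach the optimal exponent. An authority that could enforce one transmitter per slot would achieve the rate $\varphi(0)/N$ and track order $1/\pi_c$ processes. Incentives reduce this number to order $\log(1/\pi_c)$, whatever the device.

## 5. Examples

*The channel of Ding et al.* Their simulations use $L=2$, $p=1/2$ and $g(\gamma)=2\mathtt Q(\sqrt{4/\gamma-1})$, where $\mathtt Q$ is the Gaussian tail. Take equal received powers with $q<2\sigma^2$. With $x=4/\gamma-1$,
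$$g'(\gamma)=\frac{(x+1)^2e^{-x/2}}{4\sqrt{2\pi x}},\qquad \frac{d}{dx}\log g'=-\frac{(x-1)^2}{2x(x+1)}.$$
So $g$ is strictly convex. Also $\varphi(n)=2\mathtt Q(\sqrt{2n+2\sigma^2/q-1})$, and Assumption 2.1 holds with $\theta=1/e$. The arrival rates decay as follows.

| Coordination | Decay exponent in $N$ |
|---|---|
| None, or the best public signal | $0.380$ |
| Two one-bit broadcasts | $0.328$ (achievable) |
| The best device | $0.269$ |

In the limit of Corollary 4.7, the best device tracks about 41% more processes than the NE. A public signal adds none.

*Rayleigh outage.* Let $g(\gamma)=e^{-\gamma_0/\gamma}$ with $Lq/\sigma^2\le\gamma_0/2$, which ensures strict convexity. Then $\varphi(n)=\varphi(0)\theta^n$ with $\theta=e^{-\gamma_0/L}$. For $\theta=1/e$, the critical load is $G^\star=e(e-1)\approx4.67$ transmissions per slot.

*A public signal that hurts three sensors.* On the Rayleigh channel, take $N=3$, $\theta=0.1$ and $p=0.9$. The two parameter choices in Theorem 4.6 of Ding et al. are $(\alpha,\beta)=(1,0.85)$ and $(0.7,1)$, and both satisfy (3). In units of $\varphi(0)$, their total rates are
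$$0.235^2+2(0.85)(0.1)(0.235)=0.095175,\qquad 0.7(0.1)^2+2(0.1)(0.37)=0.081.$$
The NE gives $2.7(0.19)^2=0.09747$. By symmetry, every sensor prefers the NE. The last step of their proof varies one sensor's strategy with the others fixed, whereas passing to the NE changes all strategies.

*Separate signals for ten sensors.* On the Rayleigh channel, take $N=M=10$, $\theta=1/9$ and $p=1/2$. Use Definition 4.3 with $\alpha=1$, $\beta=0$ and $\rho=1/10$. Then $v^+\ge\varphi(0)/9=v^-$, so the policy is a CE. Each rate is at least $\varphi(0)/18$, more than 22 times the NE rate $\frac12(5/9)^9\varphi(0)$.

## 6. Conclusion

For symmetric sensors on a channel with a geometric tail, no public signal improves the total arrival rate of the NE once $Np(1-p)$ is large. At a fixed duty cycle, two separate broadcasts give an exponential improvement, and $D(p_\theta\|p)$ is the optimal exponent over all devices. We have not treated unequal received powers or budgets, and we do not claim that $D_2$ is the best two-group exponent for every $p$.

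## References

Altman, E., Bonneau, N., and Debbah, M. (2006). Correlated equilibrium in access control for wireless communications. *Networking 2006*, LNCS 3976.

Ashlagi, I., Monderer, D., and Tennenholtz, M. (2008). On the value of correlation. *J. Artificial Intelligence Research*, 33, 575–613.

Aumann, R.J. (1974). Subjectivity and correlation in randomized strategies. *J. Mathematical Economics*, 1, 67–96.

Boufous, O., El-Azouzi, R., Touati, M., Altman, E., and Bouhtou, M. (2023). Constrained correlated equilibria. arXiv:2309.05218.

Díaz, J., Mitsche, D., Rustagi, N., and Saia, J. (2009). On the power of mediators. *WINE 2009*.

Ding, K., Li, Y., Dey, S., and Shi, L. (2017). Multi-sensor transmission management for remote state estimation under coordination. arXiv:1703.09124.

Hoeffding, W. (1956). On the distribution of the number of successes in independent trials. *Ann. Math. Statist.*, 27, 713–721.

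Koessler, F., Scarsini, M., and Tomala, T. (2021). Correlated equilibria in large anonymous Bayesian games. arXiv:2107.06312.

Li, Y., Quevedo, D.E., Lau, V., and Shi, L. (2014). Multi-sensor transmission power scheduling for remote state estimation under SINR model. *IEEE Conference on Decision and Control*.

Mitsche, D., Saad, G., and Saia, J. (2013). The power of mediation in an extended El Farol game. arXiv:1307.7122.

Nachbar, J. and Xu, H. (2020). The power of signaling and its intrinsic connection to the price of anarchy. arXiv:2009.12903.

Rudov, K., Sandomirskiy, F., and Yariv, L. (2026). Extreme equilibria: The benefits of correlation. arXiv:2604.27258.

Schenato, L. (2008). Optimal estimation in networked control systems subject to random delay and packet drop. *IEEE Trans. Automatic Control*, 53, 1311–1317.

## Appendix A. Properties of the utility function

Put $d_1(n)=\varphi(n)-\varphi(n+1)$ and $d_2(n)=d_1(n)-d_1(n+1)$. The ratios $\varphi(n+1)/\varphi(n)$ and $d_2(n)/\varphi(n)$ are positive and tend to $\theta$ and $c^2$. Hence there is $\delta\in(0,1)$ such that, for all $n$,
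$$\varphi(n+1)\ge\delta\varphi(n),\qquad \delta\varphi(n)\le d_2(n)\le d_1(n)\le\varphi(n).$$

Let $N\ge4/\delta$, and let the sensors transmit independently with probabilities $r\in[0,1]^N$. Define $v_j,\mu,V,\Psi$ and $H$ as in the proof of Theorem 4.1. Then:

- **(a)** $-1/\delta\le H'\le-\delta/2$ on $[0,N]$.
- **(b)** $\delta V/4\le H(\mu)-\log\Psi\le V/\delta^2$.
- **(c)** $\sum_j(v_j-\Psi)^2\le\delta^{-4}\Psi^2V$.

Property (b) is a quantitative form of the convex comparison of Hoeffding (1956).

**Proof.** Subscripts on $K$ list the sensors omitted from the count. Omitting one more sensor multiplies the mean of $\varphi$ by a factor in $[1,1/\delta]$. Thus $v_i\le\mathbb E\varphi(K_{-ij})\le v_j/\delta$, and so $v_i\le\Psi/\delta$. We also use the identity
$$\sum_j(z_j-\bar z)^2=\frac1N\sum_{i<j}(z_i-z_j)^2, \tag{11}$$
where $\bar z$ is the mean of $z_1,\dots,z_N$.

(a) Differentiation gives
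$$(e^{H})'(z)=-\frac{N-1}N\,\mathbb E\,d_1(\mathrm{Bin}(N-2,z/N)).$$
The expectation lies between $\delta e^{H(z)}$ and $e^{H(z)}/\delta$.

(b) For distinct $i,j,l$,
$$\partial_i\partial_jv_l=\mathbb E\,d_2(K_{-ijl})\in[\delta v_l,\ v_l/\delta^2].$$
The same derivative vanishes for $l\in\{i,j\}$. Since $v_i+v_j\le2\Psi/\delta\le N\Psi/2$, it follows that
$$\delta\Psi/2\le\partial_i\partial_j\Psi\le\Psi/\delta^2\quad\text{on }[0,1]^N.$$

The function $\Psi$ is symmetric and affine in each coordinate, so $\partial_i\Psi-\partial_j\Psi=-(r_i-r_j)\,\partial_i\partial_j\Psi$. Along the segment $r_j(s)=\mu/N+s(r_j-\mu/N)$, this gives
$$\frac d{ds}\Psi(r(s))=-\frac sN\sum_{i<j}(r_i-r_j)^2\,\partial_i\partial_j\Psi(r(s)).$$
By (11), the derivative of $\log\Psi(r(s))$ lies in $[-sV/\delta^2,\,-s\delta V/2]$. Integrate over $[0,1]$ and use $\log\Psi(r(0))=H(\mu)$.

(c) We have $v_i-v_j=(r_i-r_j)\,\mathbb E\,d_1(K_{-ij})$, and $0\le\mathbb E\,d_1(K_{-ij})\le v_j/\delta\le\Psi/\delta^2$. Square, sum over pairs, and apply (11). ∎
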